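# When Positive Stepsizes Solve Every Smooth Unconstrained Subnetwork Zero-Sum Game: An Overshoot Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when stepsize design can replace strict convexity-concavity in the distributed descent-ascent algorithm of Lou, Hong, Xie, Shi and Johansson. With one agent on each side, positive stepsizes cannot. We consider unconstrained convex-concave games with Lipschitz gradients and an equilibrium, played over uniformly jointly strongly connected (UJSC) digraphs. Two opponents *overshoot* if one of them sees a step of the other with more weight than consensus finally gives it.

We first prove a dichotomy for fixed and periodic networks. If every pair of opponents overshoots, then one sequence of positive diminishing stepsizes brings all states to a Nash equilibrium in every such game. Otherwise, for each $K$, a bilinear game defeats all nonnegative stepsizes bounded by $K/\log(k+3)$, even those chosen by feedback. We then show that suitable periodic weights give the first alternative on any fixed strongly connected subnetworks with at least three agents in total. Finally, for identical subnetworks with at least two agents each, positive stepsizes drive the gradient to zero under every UJSC switching sequence, and the states converge if the equilibrium is unique.

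## I. Introduction

Zero-sum games between two networks of agents arise in adversarial resource allocation and in Lagrangian methods for distributed optimization. Gharesifard and Cortés [2] studied them in continuous time on fixed graphs. Lou et al. [1] proposed a discrete-time algorithm for switching graphs, in which each agent averages the states of its teammates and takes one subgradient step against the opponents it observes. They showed that heterogeneous stepsizes can cancel any imbalance of the graphs.

The convergence results of [1] require a strictly convex-concave objective or, on balanced graphs, an equilibrium set with an interior point. The same conditions appear in the mirror descent version [3], which otherwise gives guarantees for time averages. In the centralized case, strictness in one variable suffices [4]. All these conditions exclude the basic game $U(x,y)=\langle x,y\rangle$, in which descent-ascent circles around the equilibrium.

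The usual remedy is to change the algorithm by extragradient steps [5], optimism [6] or anchoring [4]. Decentralized and delay-tolerant methods of this kind include [7], [8]. For the unchanged centralized algorithm, Shugart and Altschuler [9] showed that stepsize design gives convergence, but only if some stepsizes are negative. One might expect a network, which adds lag and disagreement, to make matters worse.

In this paper, we show that a network can remove this obstruction, and we characterize the periodic networks that do. Before consensus has spread a step evenly, an opponent may see it magnified. That opponent is then responding to an extrapolated state, as in the extragradient method. Our contributions, for smooth unconstrained games, are the following.

- If every pair of opponents overshoots uniformly in time, we construct positive, game-independent stepsizes with which the algorithm of [1] converges to a Nash equilibrium. The gradient at the actual states is $O(k^{-1/6}\log^2k)$. No variable or message is added.
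- If one pair has summable overshoot, we show that a bilinear game defeats all nonnegative stepsizes below a given bound $K/\log(k+3)$. For periodic networks and stepsizes of this order, overshoot is thus necessary and sufficient. On fixed graphs with at least three agents, it can always be created by periodic weights.
- For identical subnetworks with $n\ge2$ agents each, no condition beyond the standard ones is needed to drive the gradient to zero. On weight-balanced graphs, the stepsize schedule depends only on $n$.

To our knowledge, this is the first characterization of the networks on which positive stepsizes make plain descent-ascent converge without strictness. Modified algorithms have faster rates, and we do not claim that our rate is optimal. Unlike [1], we do not treat nonsmooth costs, and we allow constraints only when some equilibrium is interior.

Several tools are borrowed. The normalization of stepsizes by limiting consensus weights is from [1]. The forward-backward ordering of steps is Strang's [10], and identity (12) is of the kind used in the stability theory of Runge–Kutta methods [11]. Our passage from the best to the last iterate is in the spirit of [12]. The impossibility proof extends centralized volume arguments [9], [13] to dynamics with memory.

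Section II contains preliminaries, and Section III formulates the problem. Section IV states the results, which are proved in Section V. Section VI gives examples, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, $v'$ the transpose of $v$, and $t_+=\max\{t,0\}$. The letters $C,c$ denote positive constants that may change between lines. These, and the constants in $O(\cdot)$, never depend on time.

## II. Preliminaries

### A. Graphs and Stochastic Matrices

The digraph of a row-stochastic matrix $A$ has an arc from $j$ to $i$ when $A_{ij}>0$. It is weight-balanced if $A$ is doubly stochastic. A sequence of digraphs is UJSC if, for some $T_0$, the union of any $T_0$ consecutive digraphs is strongly connected. Write $\Phi(k,u)=A(k-1)\cdots A(u)$ and $\Phi(u,u)=I$.

**Lemma 2.1** ([14]; [1, Lemma 5.5]). *Let $A(k)$ be row-stochastic matrices with positive diagonals, nonzero entries at least $\eta>0$, and UJSC digraphs. There are stochastic vectors $\phi(u)$ and constants $\phi_*>0$, $\rho\in(0,1)$ such that*
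$$\phi_j(u)\ge\phi_*,\qquad |\Phi(k,u)_{ij}-\phi_j(u)|\le C\rho^{k-u}\quad(k\ge u).$$

It follows that $\phi(u)'=\phi(u+1)'A(u)$. In the weight-balanced case, $\phi(u)$ is uniform.

### B. Saddle Points

Let $h(x,y)$ be continuously differentiable and convex-concave, and let $F_h=(\nabla_xh,-\nabla_yh)$. For $z=(x,y)$ and $p=(p^x,p^y)$,
$$h(x,p^y)-h(p^x,y)\ge\langle F_h(p),z-p\rangle.\tag{1}$$
Hence $F_h$ is monotone: $\langle F_h(z)-F_h(p),z-p\rangle\ge0$. The saddle points of $h$ are the zeros of $F_h$, and they form a convex set.

**Lemma 2.2.** *If the set of saddle points is nonempty and bounded and $F_h(z_k)\to0$, then the distance from $z_k$ to this set tends to zero.*

*Proof:* By continuity, it suffices to show that $z_k$ is bounded. Otherwise, along a subsequence, $|z_k|\to\infty$ and $z_k/|z_k|\to v$. Monotonicity gives $\langle F_h(p),v\rangle\le0$ for all $p$. For a saddle point $z^*$ and $t\ge0$, the point $q=z^*+tv$ then satisfies $\langle F_h(p),p-q\rangle\ge0$ for all $p$. Taking $p=q-\epsilon F_h(q)$ and $\epsilon\downarrow0$ gives $F_h(q)=0$. This contradicts boundedness. $\square$

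## III. Distributed Nash Equilibrium Computation and Overshoot

The network consists of a minimizing subnetwork $\mathcal V_1$ with $n_1$ agents and a maximizing subnetwork $\mathcal V_2$ with $n_2$ agents. Agent $i\in\mathcal V_1$ knows $f_i$, agent $j\in\mathcal V_2$ knows $g_j$, and
$$U(x,y)=\sum_{i\in\mathcal V_1}f_i(x,y)=\sum_{j\in\mathcal V_2}g_j(x,y),\qquad (x,y)\in\mathbb R^{m_1}\times\mathbb R^{m_2}.$$
The Nash equilibria are the saddle points of $U$. We write $F=F_U$.

**A1** *(Smooth Game)* All $f_i,g_j$ are convex-concave with Lipschitz gradients, and $U$ has a saddle point.

The subnetworks use row-stochastic matrices $A_1(k)$ and $A_2(k)$. The conditions on the network are those of [1].

**A2** *(Connectivity)* Both digraph sequences are UJSC, and each agent hears from an opponent in any $T_0$ consecutive rounds.

**A3** *(Weight Rule)* The matrices have positive diagonals and nonzero entries at least $\eta>0$. An agent that hears from opponents averages their states with weights summing to one.

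Let $\hat x_i(k)=\sum_lA_1(k)_{il}x_l(k)$ and $\hat y_j(k)=\sum_lA_2(k)_{jl}y_l(k)$. The *view* of agent $i$ is
$$\tilde y_i(k)=\sum_{l\in\mathcal V_2}c_{il}(\breve k)\,y_l(\breve k),$$
where $\breve k\le k$ is the time of its latest contact and $c_{il}$ are its averaging weights. Before the first contact, we take $\breve k=0$ and any averaging weights. The views $\tilde x_j(k)$ are defined likewise. The algorithm of [1] is
$$\begin{aligned}x_i(k+1)&=\hat x_i(k)-\alpha_{i,k}\nabla_xf_i(\hat x_i(k),\tilde y_i(k)),\\ y_j(k+1)&=\hat y_j(k)+\beta_{j,k}\nabla_yg_j(\tilde x_j(k),\hat y_j(k)).\end{aligned}\tag{2}$$

**Definition 3.1.** The network *achieves a Nash equilibrium* if, from every initial condition, all pairs $(x_i(k),y_j(k))$ converge to one saddle point of $U$.

Apply Lemma 2.1 to each subnetwork, and put
$$\bar x(k)=\sum_i\phi_i(k)x_i(k),\qquad \xi_i(k)=\phi_i(k+1)\big(x_i(k+1)-\hat x_i(k)\big).$$
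Define $\bar y(k)$ and $\xi_j(k)$ likewise. Then $\bar x(k+1)=\bar x(k)+\sum_i\xi_i(k)$, so $\xi_i(k)$ is the lasting effect of agent $i$'s step.

**Definition 3.2.** For $u<k$, the *gain* with which $i\in\mathcal V_1$ sees at time $k$ the step taken by $j\in\mathcal V_2$ at time $u$ is
$$W_{ij}(k,u)=\frac{\sum_lc_{il}(\breve k)\,\Phi_2(\breve k,u+1)_{lj}}{\phi_j(u+1)}$$
if $u<\breve k$, and zero otherwise. The gain $W_{ji}(k,u)$ is defined symmetrically. The *overshoot* of the pair $(i,j)$ is
$$o_{ij}(k,u)=\big(\max\{W_{ij}(k,u),W_{ji}(k,u)\}-1\big)_+.$$

The gains depend only on the network. Unrolling (2) and using Lemma 2.1 and A2, we get $|W_{ij}(k,u)-1|\le C\rho^{k-u}$ and
$$\tilde y_i(k)=\bar y(k)+\sum_{u<k}\sum_j\big(W_{ij}(k,u)-1\big)\xi_j(u)+O(\rho^k),\tag{3}$$
$$|y_l(k)-\bar y(k)|\le C\rho^k+C\sum_{u<k}\sum_j\rho^{k-u}|\xi_j(u)|.\tag{4}$$
The last term of (3) vanishes if all $y_j(0)$ are equal. The same relations hold for $x$.

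**Remark 3.1.** For $U=\langle x,y\rangle$ on $\mathbb R^2\times\mathbb R^2$, a centralized step is $(x,y)\mapsto(x-\alpha y,\,y+\beta x)$. It multiplies $\det(x,y)$ by $1+\alpha\beta$, so nonnegative stepsizes cannot lead independent vectors $x,y$ to the equilibrium $0$.

This also rules out stepsizes $\alpha_{i,k}=c_i\gamma_k$, $\beta_{j,k}=c_j\gamma_k$ on a fixed network, such as those of [1, Theorem 4.4]. Indeed, take $f_i$ proportional to $U/c_i$ and $g_j$ proportional to $U/c_j$. Agents that start in consensus then remain in consensus and take centralized steps.

## IV. Main Results

We first treat networks with overshoot (Section IV.A), then prove a converse (Section IV.B), and finally consider identical subnetworks (Section IV.C).

### A. Networks with Overshoot

**A4** *(Uniform Overshoot)* There are $\kappa\in(0,1]$ and $T$ such that, for every pair $(i,j)\in\mathcal V_1\times\mathcal V_2$, any $T$ consecutive rounds contain times $u<k$ with $o_{ij}(k,u)\ge\kappa$.

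**Theorem 4.1.** *Suppose A2–A4 hold. There are positive stepsizes of order $O(k^{-1/3})$, depending only on the network, with the following properties for every game satisfying A1.*

*(i) Algorithm (2) achieves a Nash equilibrium, and for all $i,j$,*
$$|\nabla U(x_i(k),y_j(k))|=O(k^{-1/6}\log^2k).$$

*(ii) Let the updates in (2) be projected onto compact convex sets $X$ and $Y$, and let $U$ have a saddle point in the interior of $X\times Y$. Then all states converge to one saddle point of $U$ on $X\times Y$.*

The proof is in Section V.B. The stepsizes are built as follows.

*Pulses.* Each agent normally uses the background stepsize $2^{-k}$. A *pulse of size $t$* by agent $l$ at time $k$ adds $t/\phi_l(k+1)$ to this stepsize.

*Modules.* Fix an integer $s\ge1$, and put
$$\gamma=\gamma_s=2^{-s},\qquad \sigma=\frac\kappa6,\qquad a=\frac{\gamma}{2n_2},\qquad b=\frac{\gamma}{2n_1}.$$
A module for the pair $(i,j)$ consists of a single round, a window of $T$ rounds, and another single round. Each of these three parts is preceded by $s^2$ rounds without pulses. In the module, agent $i$ has total pulse size $a$, and agent $j$ has total pulse size $b$.

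By A4, the window contains times $u<k$ at which one member of the pair, the *follower*, sees the other, the *leader*, with gain $1+o\ge1+\kappa$. The follower spends its whole total at time $k$. The leader spends the fractions
$$\frac12-\sigma-\frac{2\sigma}{o},\qquad\frac{2\sigma}{o},\qquad\frac12+\sigma\tag{5}$$
of its total in the first single round, at time $u$, and in the last single round, respectively. These fractions are nonnegative and sum to one.

*Cycles and epochs.* A cycle runs one module for each pair in a fixed order, and then one for each pair in the reverse order. Each agent thus has total pulse size $\gamma$ per cycle. Epoch $s$ consists of $N_s=\lceil8^s/s^4\rceil$ cycles, and the epochs are run for $s=1,2,3,\dots$

**Remark 4.1.** As in [1, Theorem 4.4], the vectors $\phi(k)$ generally depend on future matrices. For a fixed or periodic network, the schedule can be computed in advance from one period. It does not use the Lipschitz constants of the game.

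### B. Necessity of Overshoot

**Theorem 4.2.** *Suppose A2 and A3 hold, and some pair $(i,j)$ satisfies $\sum_k\sum_{u<k}o_{ij}(k,u)<\infty$. For each $K>0$, there is $\omega>0$ with the following property.*

*Let $f_i=g_j=\omega\langle x,y\rangle$ on $\mathbb R^2\times\mathbb R^2$, and let all other costs be zero. Start all minimizing agents at $(1,0)$ and all maximizing agents at $(0,1)$. Then, for all stepsizes in $[0,K/\log(k+3)]$, algorithm (2) satisfies*
$$|\bar x(k)|\,|\bar y(k)|\ge\tfrac12\qquad\text{for all }k.$$
*In particular, the states do not approach the unique equilibrium $0$.*

The proof is in Section V.C. Since the bound holds for every stepsize sequence in this range, it covers random, feedback and noncausal rules.

Call a network *periodic* if its matrices, contacts and weights $c_{il}$ repeat with a common period. Fixed networks are a special case.

**Theorem 4.3.** *For a periodic network satisfying A2 and A3, the following are equivalent.*

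*(a) Every pair $(i,j)$ has $o_{ij}(k,u)>0$ for some $u<k$.*

*(b) There are positive stepsizes of order $O(1/\log k)$ with which (2) achieves a Nash equilibrium in every game satisfying A1.*

*(c) There is $K$ such that, for every game satisfying A1 and every initial condition, some stepsizes in $[0,K/\log(k+3)]$, possibly depending on both, bring all states to a Nash equilibrium.*

For a fixed network with cross-weight matrices $C_1$ and $C_2$, condition (a) says that each pair $(i,j)$ satisfies
$$(C_1A_2^t)_{ij}>\phi_j\quad\text{or}\quad(C_2A_1^t)_{ji}>\phi_i\qquad\text{for some }t\ge0.\tag{6}$$
The next result shows that, with three or more agents, any failure of (a) is due to the weights.

**Theorem 4.4.** *Fix strongly connected digraphs with self-loops on $\mathcal V_1$ and $\mathcal V_2$, and fix row-stochastic cross-weight matrices. There are periodic weights on these digraphs satisfying A3 and condition (a) if and only if $n_1+n_2\ge3$.*

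Both theorems are proved in Section V.D.

### C. Identical Subnetworks

Call the subnetworks *identical* if $n_1=n_2=n$, $f_i=g_i$ for $i=1,\dots,n$, and each agent observes exactly its counterpart in every round. This includes the completely identical case of [1], which also requires $A_1(k)=A_2(k)$. It models $n$ nodes that jointly seek a saddle point of $\sum_if_i$.

**Theorem 4.5.** *Suppose A2 and A3 hold, the subnetworks are identical, and $n\ge2$. There are positive stepsizes of order $O(k^{-1/3})$, depending only on the network, such that the following hold for every game with $f_i=g_i$ satisfying A1 and every initial condition.*

*(i) The disagreement within each subnetwork tends to zero, and $\nabla U(x_i(k),y_j(k))\to0$ for all $i,j$.*

*(ii) If the equilibrium set is bounded, the distance to it tends to zero. In particular, a unique Nash equilibrium is achieved.*

*If all digraphs are weight-balanced, the stepsize schedule can be chosen to depend only on $n$.*

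The proof is in Section V.E. By Remark 3.1, the theorem is false for $n=1$.

For this theorem, we use modules only for the $n$ pairs of counterparts, take $a=b=\gamma/2$, and run only the epochs $s=1,4,9,\dots$ We call this the *paired design*, and the earlier one the *general design*. The required overshoots exist with $T=2$ and $\kappa=\phi_*$, because counterparts $i,j$ satisfy
$$W_{ij}(u+1,u)=\frac1{\phi_j(u+1)}\ge\frac1{1-\phi_*}\ge1+\phi_*.\tag{7}$$

**Remark 4.2.** The proofs are unchanged if each gradient is evaluated at the agent's own state instead of $\hat x_i(k)$ or $\hat y_j(k)$. Theorem 4.5 therefore also covers the usual decentralized descent-ascent method, with separate stepsizes for $x$ and $y$.

## V. Proofs

We first establish lemmas that cover both designs, and then prove the theorems.

### A. Supporting Lemmas

Group the agents into *blocks*, indexed by $\nu$.

- In the general design, there is one block containing all agents. Put $h_\nu=U$ and $\lambda=\sigma\gamma/(2n_1n_2)$.
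- In the paired design, each pair of counterparts is a block. Put $h_\nu=f_\nu$ and $\lambda=\sigma\gamma/2$.

In either case, the costs of the minimizing agents in block $\nu$ sum to $h_\nu$, and so do those of its maximizing agents. With $F_\nu=F_{h_\nu}$, we have $\sum_\nu F_\nu=F$.

Let cycle $r$ begin at time $k_r$. Put
$$z_r=(\bar x(k_r),\bar y(k_r)),\qquad \mu_r=1+\max_{t\le r}|z_t|.$$
When the cycle is fixed, we write $z,z^+,\mu$ for $z_r,z_{r+1},\mu_r$. We denote by $s^-$ the epoch preceding $s$, so $s^-\ge s/4$. Constants may depend on the network, the game and the initial condition. We may therefore discard finitely many epochs and assume that $\gamma$ is small.

The first lemma shows that, on average, each agent responds to the extrapolated point
$$\zeta_\nu=z-\frac\gamma2F(z)-\lambda F_\nu(z).\tag{8}$$

**Lemma 5.1.** *In each cycle:*

*(i) All states up to the end of the cycle are $O(\mu)$.*

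*(ii) Each pulse evaluates its gradient within $O(\gamma\mu)$ of $z$.*

*(iii) For a minimizing agent in block $\nu$, the mean of its views at its pulses, weighted by pulse size, is $\zeta_\nu^y+O(\gamma^2\mu)$. For a maximizing agent, it is $\zeta_\nu^x+O(\gamma^2\mu)$.*

*Proof:* (i) Let $M(k)$ be one plus the largest norm of a state up to time $k$, and let $\epsilon_u$ be the largest stepsize at time $u$. By A1, $|\xi_l(u)|\le C\epsilon_uM(u)$. By (4), for $k_r\le k\le k_{r+1}$, each state has norm at most
$$|z_r|+C\rho^k+CM(k)\Big(\sum_{u=k_r}^{k-1}\epsilon_u+\sum_{u<k}\rho^{k-u}\epsilon_u\Big).$$
The expression in parentheses tends to zero. After a fixed time, each state therefore has norm at most $\mu_r+M(k)/2$. Since $\mu_r$ and $M(k)$ are nondecreasing, $M(k)\le C\mu_r$.

(ii) We have $k_r\ge N_{s^-}$, so $k_r/s\to\infty$. The background steps thus move $(\bar x,\bar y)$ by $O(\gamma^3\mu)$ during the cycle. Together with the initial disagreement, they also contribute only $O(\gamma^3\mu)$ to the sums and remainders in (3) and (4).

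At a pulse, all earlier pulses are more than $s^2$ rounds old, except for the leader's second pulse when the follower acts. The old pulses contribute $O(\rho^{s^2}\mu)=O(\gamma^3\mu)$ to the sums in (3) and (4). The exceptional pulse contributes $O(\gamma\mu)$, and $(\bar x,\bar y)$ moves by $O(\gamma\mu)$ during the cycle. This proves (ii).

(iii) By (ii), replacing the gradient in each pulse by its value at $z$ causes an error $O(\gamma^2\mu)$. A cycle has a bounded number of pulses, so we may compute up to errors of this order.

By (3), an agent sees the steps of all completed modules with gain one. Within the current module, the follower sees the fraction
$$\Big(\frac12-\sigma-\frac{2\sigma}o\Big)+(1+o)\frac{2\sigma}o=\frac12+\sigma$$
of the leader's total step. The leader sees none of the follower's step at its first two pulses and all of it at the third. By (5), it also sees the fraction $\frac12+\sigma$ on average.

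A module of the pair $\pi=(i,j)$ moves $\bar y$ by $D_\pi=b\nabla_yg_j(z)$, and $\sum_\pi D_\pi=\frac\gamma2\nabla_yU(z)$. Average the views of $i$ over the two modules of $\pi$. Because the order is reversed, every other pair has completed one module on average. The pair $\pi$ itself contributes $(\frac12+\sigma)D_\pi$ in its first module and $(\frac32+\sigma)D_\pi$ in its second. The mean view is therefore
$$z^y+\frac\gamma2\nabla_yU(z)+\sigma b\nabla_yg_j(z).$$
In the paired design, this is $\zeta_\nu^y$. In the general design, its average over $j$ is $\zeta_\nu^y$. Maximizing agents are treated symmetrically. $\square$

Define $d_\nu$ so that $-\gamma d_\nu$ is the displacement of $(\bar x,\bar y)$ caused by the pulses of block $\nu$ in the cycle. Let $d=\sum_\nu d_\nu$. By Lemma 5.1 and its proof,
$$z^+=z-\gamma d+O(\gamma^3\mu),\qquad d_\nu=F_\nu(z)+O(\gamma\mu).\tag{9}$$

The next lemma shows that $d_\nu$ behaves like $F_\nu(\zeta_\nu)$ in the monotonicity inequality, up to second order. Its proof uses function values, so no Hessians are needed.

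**Lemma 5.2.** *For every $p$,*
$$\langle d_\nu-F_\nu(p),\zeta_\nu-p\rangle\ge-C\gamma^2\mu(\mu+|p|).\tag{10}$$

*Proof:* Write $\zeta_\nu=(x,y)$. Consider a pulse of a minimizing agent $i$ in the block, with gradient $q=\nabla_xf_i(\hat x,\tilde y)$. Convexity and smoothness give
$$f_i(p^x,\tilde y)\ge f_i(\hat x,\tilde y)+\langle q,p^x-\hat x\rangle,$$
$$f_i(x,\tilde y)\le f_i(\hat x,\tilde y)+\langle q,x-\hat x\rangle+C\gamma^2\mu^2.$$
Hence $\langle q,x-p^x\rangle\ge\psi(\tilde y)-C\gamma^2\mu^2$, where $\psi=f_i(x,\cdot)-f_i(p^x,\cdot)$.

The gradient of $\psi$ is Lipschitz uniformly in $p$, and its norm is at most $C|x-p^x|$. Thus
$$\psi(\tilde y)\ge\psi(y)+\langle\nabla\psi(y),\tilde y-y\rangle-C\gamma^2\mu^2.$$
Average over the pulses of $i$, apply Lemma 5.1(iii), and sum over the minimizing agents of the block. This gives
$$\langle d_\nu^x,x-p^x\rangle\ge h_\nu(x,y)-h_\nu(p^x,y)-C\gamma^2\mu(\mu+|p|).$$
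In the same way,
$$\langle d_\nu^y,y-p^y\rangle\ge h_\nu(x,p^y)-h_\nu(x,y)-C\gamma^2\mu(\mu+|p|).$$
Adding these inequalities and using (1) proves (10). $\square$

We now compare a cycle with an exact map. For small $\gamma$ and any $w$, the equations
$$p_\nu=w-\frac\gamma2\sum_{\nu'}F_{\nu'}(p_{\nu'})-\lambda F_\nu(p_\nu)$$
have a unique solution by the contraction principle, and $p_\nu=w+O(\gamma(1+|w|))$. Define
$$G(w)=\sum_\nu F_\nu(p_\nu),\qquad \mathcal Tw=w-\gamma G(w).$$
Then $G(w)=F(w)+O(\gamma(1+|w|))$. Fix a saddle point $z^*$, and put $\chi=\sum_\nu|F_\nu(z^*)|^2$. In the general design, $\chi=0$.

**Lemma 5.3.** *(i) The map $\mathcal T$ is nonexpansive, and $|\mathcal Tw-z^*|^2\le|w-z^*|^2+\chi\gamma^2$.*

*(ii) $|z^+-z^*|^2\le|z-z^*|^2+\chi\gamma^2+C\gamma^3\mu^2$.*

*(iii) For every $w$,*
$$|z^+-\mathcal Tw|^2\le|z-w|^2-c\gamma^2|G(z)-G(w)|^2+C\gamma^3(\mu^2+|w|^2).\tag{11}$$

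*Proof:* For any vectors $v_\nu$ with sum $v$,
$$\begin{aligned}&|(z-\gamma d)-(w-\gamma v)|^2-|z-w|^2\\&\qquad=-2\gamma\sum_\nu\Big\langle d_\nu-v_\nu,\ \big(z-\tfrac\gamma2d\big)-\big(w-\tfrac\gamma2v\big)\Big\rangle.\end{aligned}\tag{12}$$
By (8) and (9), for each $\nu$,
$$z-\tfrac\gamma2d=\zeta_\nu+\lambda d_\nu+O(\gamma^2\mu).\tag{13}$$

For (iii), take $v_\nu=F_\nu(p_\nu)$, so that $w-\frac\gamma2v=p_\nu+\lambda v_\nu$. By (10) and (13), the right side of (12) is at most
$$-2\gamma\lambda\sum_\nu|d_\nu-v_\nu|^2+C\gamma^3\mu(\mu+|w|).$$
Since $d=G(z)+O(\gamma\mu)$ and $v=G(w)$,
$$\sum_\nu|d_\nu-v_\nu|^2\ge c|G(z)-G(w)|^2-C\gamma^2\mu^2.$$
By (9), replacing $z-\gamma d$ with $z^+$ adds at most $C\gamma^3\mu(\mu+|w|)$. This proves (11).

For (ii), take $w=z^*$ and $v_\nu=F_\nu(z^*)$, so that $v=0$. By (10) with $p=z^*$, the right side of (12) is at most
$$-2\gamma\lambda\sum_\nu\langle d_\nu-v_\nu,d_\nu\rangle+C\gamma^3\mu^2.\tag{14}$$
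Now use $\langle d_\nu-v_\nu,d_\nu\rangle\ge-|v_\nu|^2/4$, $\lambda\le\gamma$, and (9).

For (i), let $z$ be arbitrary, and replace $\zeta_\nu$ and $d_\nu$ by $p_\nu(z)$ and $F_\nu(p_\nu(z))$. Then (13) holds without error, and so does (10) by monotonicity. The same two calculations give the two claims. $\square$

Put
$$H_s=N_s\gamma_s^2,\qquad B_s=1+\chi H_s,\qquad e_s=\sqrt{\gamma_sB_s},\qquad \theta_s=\sqrt{B_{s^-}/H_s}+se_s.$$
Note that $H_s$ is within a factor of two of $2^s/s^4$.

**Lemma 5.4.** *Up to the end of epoch $s$, we have $\mu_r^2\le CB_s$. Moreover, for large $s$, every time $k$ in a cycle $r$ of epoch $s$, and all $i,j$,*
$$|F(x_i(k),y_j(k))|+|(x_i(k),y_j(k))-z_r|\le C(\theta_{s^-}+\theta_s).\tag{15}$$

*Proof:* *Step 1: Growth.* Let $V_r=1+\max_{t\le r}|z_t-z^*|^2$. Lemma 5.3(ii) gives
$$V_{r+1}\le(1+C\gamma^3)V_r+\chi\gamma^2.$$
Since $\sum_sN_s\gamma_s^3<\infty$ and $\sum_{t\le s}H_t\le CH_s$, the first claim follows.

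Consider an orbit $w_t$ of $\mathcal T$ of length at most $N_s$, started at $z^*$ or at some $z_r$ in epoch $s$. By Lemma 5.3(i), $|w_t|^2\le CB_s$. Also, $|G(w_t)|=|w_t-w_{t+1}|/\gamma$ is nonincreasing, because $\mathcal T$ is nonexpansive. Summing (11) over cycles $r,\dots,r'$ of the epoch gives
$$\sum_{t=r}^{r'}|G(z_t)-G(w_t)|^2\le C\gamma^{-2}|z_r-w_r|^2+C(r'-r+1)e_s^2.\tag{16}$$

*Step 2: One good cycle.* Write $R_t=|G(z_t)|$. Apply (16) to the whole epoch, with the orbit started at $z^*$. Here $|G(w_t)|\le|G(z^*)|\le C\gamma$, and the initial squared distance is at most $CB_{s^-}$. Hence some cycle $t$ of the epoch satisfies
$$R_t\le C\big(\sqrt{B_{s^-}/H_s}+e_s\big).\tag{17}$$

*Step 3: All later cycles.* Let $r<r'$ be cycles of the epoch, and start the orbit at $w_r=z_r$. By (16),
$$\sum_{t=r}^{r'}(R_t-R_r)_+^2\le C(r'-r+1)e_s^2.$$
At least half of these indices lie in $[(r+r')/2,r']$, so one of them satisfies $R_t\le R_r+Ce_s$. Repeat the argument from this $t$. Each repetition at least halves the distance to $r'$, so we reach $r'$ after at most $1+\log_2N_s$ repetitions. Therefore
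$$R_{r'}\le R_r+Cse_s.\tag{18}$$

By (17) and (18), the last cycle of epoch $s$ has $R_t\le C\theta_s$. Replacing $G$ by $F$, or $z_t$ by $z_{t+1}$, costs $O(\gamma\mu)=O(e_s)$. Thus $|F|\le C\theta_{s^-}$ at the start of epoch $s$. By (18), $|F(z_r)|\le C(\theta_{s^-}+\theta_s)$ throughout that epoch.

It remains to apply (4). Pulses in epochs $s$ and $s^-$ have effects $O(e_s)$ and $O(e_{s^-})$, respectively. Older pulses have effects $O(\sqrt{B_{s^-}})$ and are more than $(s^-)^2$ rounds old. Hence all states in cycle $r$ are within $C(e_{s^-}+e_s)$ of $z_r$. Since $F$ is Lipschitz, (15) follows. $\square$

### B. Proof of Theorem 4.1

Use the general design. A cycle of epoch $s$ lasts $O(s^2)$ rounds, so each time $k$ in this epoch satisfies $N_{s^-}\le k\le C8^s$. Thus $\gamma_s\le Ck^{-1/3}$ and $s\le C\log k$. In particular, the stepsizes are $O(k^{-1/3})$.

(i) Here $\chi=0$, so $B_s=1$ and $\theta_s\le Cs^22^{-s/2}$. The rate follows from (15).

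The sequence $z_r$ is bounded, and $F(z_r)\to0$. It therefore has a cluster point $z^*$ that is a saddle point. By Lemma 5.3(ii) and $\sum_sN_s\gamma_s^3<\infty$, the sequence $|z_r-z^*|^2$ converges, and its limit must be zero. By (15), all states converge to $z^*$.

(ii) Now $\mu$ is bounded. Each $\xi_l(k)$ is the sum of its gradient part and a projection part $\pi_l(k)$. For $k\ge1$, the averaged state is feasible, so the projection part is no longer than the gradient part. Let $\Pi$ be the sum of all $|\pi_l(k)|$ in the cycle, and define $d$ from the gradient parts of the pulses.

The proof of Lemma 5.1 applies, with an additional error $O(\Pi)$ in the mean views. Consequently, (10) holds for $p\in X\times Y$ with right side $-C(\gamma^2+\Pi)$. In (9), the projection parts are added to $z^+$.

Let $z^*=(x^*,y^*)$ be a zero of $F$ at distance at least $\epsilon>0$ from the boundary of $X\times Y$. The projection inequality gives
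$$\langle\pi_i(k),x_i(k+1)-x^*\rangle\le-\epsilon|\pi_i(k)|,$$
and likewise for maximizing agents. By (4), all states in the cycle are within $O(\gamma)$ of $z^+$. Combining these facts with (12) and (14), where now $v_\nu=0$, we obtain
$$|z^+-z^*|^2\le|z-z^*|^2-c\gamma^2|F(z)|^2+C\gamma^3-(2\epsilon-C\gamma)\Pi.$$
For small $\gamma$, the last term can be dropped. Hence $|z_r-z^*|$ converges, and $\liminf_r|F(z_r)|=0$ because $\sum_sN_s\gamma_s^2=\infty$.

Some cluster point $z^\circ\in X\times Y$ is therefore a zero of $F$. The zeros form a convex set, so $z^\circ$ is a limit of interior zeros. Since the distance from $z_r$ to each interior zero converges, so does $|z_r-z^\circ|$. Thus $z_r\to z^\circ$, and all states have the same limit. $\square$

### C. Proof of Theorem 4.2

We show that the area spanned by $\bar x(k)$ and $\bar y(k)$ stays bounded below. In this proof, constants depend only on the network. Put
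$$a_k=\omega\phi_i(k+1)\alpha_{i,k},\qquad b_k=\omega\phi_j(k+1)\beta_{j,k}.$$
Then $0\le a_k,b_k\le\delta_k:=\delta/\log(k+3)\le\delta$, where $\delta=\omega K$ will be chosen small.

Let $Z_k$ be the $2\times2$ matrix with rows $\bar x(k),\bar y(k)$, so $Z_0=I$. Let $\tilde Z_k$ have rows $\tilde x_j(k),\tilde y_i(k)$. Only $i$ and $j$ have nonzero gradients. By (3),
$$Z_{k+1}=Z_k+J_k\tilde Z_k,\qquad \tilde Z_k=Z_k-\sum_{u<k}E_{k,u}J_u\tilde Z_u,$$
where
$$J_k=\begin{pmatrix}0&-a_k\\b_k&0\end{pmatrix},\qquad E_{k,u}=\begin{pmatrix}1-W_{ji}(k,u)&0\\0&1-W_{ij}(k,u)\end{pmatrix}.$$
Here $\|J_k\|\le\delta_k$ and $\|E_{k,u}\|\le C\rho^{k-u}$.

*Step 1:* We show by induction that $Z_k$ is invertible and that $S_k=\tilde Z_kZ_k^{-1}$ satisfies $\|S_k-I\|\le\frac14$. We have $S_0=I$. Assume the claim for all $u<k$, and let $\delta\le\frac16$. Then
$$Z_{u+1}=(I+J_uS_u)Z_u,\qquad \|(I+J_uS_u)^{-1}-I\|\le3\delta_u.$$
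So $Z_k$ is invertible, and $Q_{u,k}=\tilde Z_uZ_k^{-1}=S_uZ_uZ_k^{-1}$ satisfies
$$\|Q_{u,k}-I\|\le\frac54\exp\Big(3\sum_{t=u}^{k-1}\delta_t\Big)-1.\tag{19}$$
Choose $\delta$ so that $e^{3\delta}\le\rho^{-1/2}$. Then $\|E_{k,u}\|\,\|Q_{u,k}\|\le C\rho^{(k-u)/2}$. Since
$$S_k=I-\sum_{u<k}E_{k,u}J_uQ_{u,k},\tag{20}$$
we get $\|S_k-I\|\le C\delta\le\frac14$ for small $\delta$. This completes the induction.

*Step 2:* We have
$$\frac{\det Z_{k+1}}{\det Z_k}=1+\operatorname{tr}(J_kS_k)+a_kb_k\det S_k,$$
and $\det S_k>0$. From (20) and $\operatorname{tr}J_k=0$,
$$\operatorname{tr}(J_kS_k)=\sum_{u<k}\Big[a_kb_u\big(1-W_{ij}(k,u)\big)(Q_{u,k})_{11}+b_ka_u\big(1-W_{ji}(k,u)\big)(Q_{u,k})_{22}\Big].$$

Let $\Lambda=4/\log(1/\rho)$. For $k-u\le\Lambda\log(k+3)$, we have $\sum_{t=u}^{k-1}\delta_t\le C\delta$ uniformly in $k$. By (19), the diagonal entries of $Q_{u,k}$ then lie in $[0,2]$ for small $\delta$. Each such summand is at least $-4\delta^2o_{ij}(k,u)$.

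The remaining summands have total absolute value at most
$$C\delta^2\sum_{t>\Lambda\log(k+3)}\rho^{t/2}\le C\delta^2(k+3)^{-2}.$$
Therefore
$$\frac{\det Z_{k+1}}{\det Z_k}\ge1-C\delta^2\Big((k+3)^{-2}+\sum_{u<k}o_{ij}(k,u)\Big).$$
By hypothesis, the subtracted terms sum over $k$ to at most $\frac12$ when $\delta$ is small. Hence $|\bar x(k)||\bar y(k)|\ge\det Z_k\ge\frac12$. $\square$

### D. Proofs of Theorems 4.3 and 4.4

*Theorem 4.3.* If the period is $P$, then $\phi(k+P)=\phi(k)$ and $o_{ij}(k+P,u+P)=o_{ij}(k,u)$. There are finitely many pairs, so (a) implies A4. Theorem 4.1 then gives (b), which implies (c). If (a) fails, some pair has zero overshoot at all times, and Theorem 4.2 contradicts (c). $\square$

*Theorem 4.4.* If $n_1=n_2=1$, every gain equals one, so (a) fails. Otherwise, assume by symmetry that $n_2\ge2$, and give the first subnetwork any fixed weights satisfying A3.

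We first use matrices in which each agent of $\mathcal V_2$ either keeps its state or copies one in-neighbor. Fix a pair $(i,j)$, and choose $l$ with $c_{il}>0$. Follow the column vector that is one at $j$ and zero elsewhere.

If $l\ne j$, copy the entry one along a simple path from $j$ to $l$, one arc per round. In the first of these rounds, also let $j$ copy an in-neighbor other than itself. If $l=j$, do nothing. In both cases, the column is now one at $l$ and zero at some other agent. Call this the observation time. Then spread that zero along a spanning tree until the whole column vanishes.

Concatenate these sequences over all pairs, and repeat them periodically. Replace each matrix $A$ by $(1-\epsilon)A+\epsilon A^0$, where $A^0$ is stochastic and positive exactly on the given arcs. The resulting weights satisfy A3.

Let the sequence for $(i,j)$ start at time $u+1$, and let $k$ be its observation time. For small $\epsilon$, the numerator of $W_{ij}(k,u)$ is at least $c_{il}/2$. Its denominator $\phi_j(u+1)$ is a convex combination of the entries of the column at the end of the sequence, so it tends to zero with $\epsilon$. Thus $W_{ij}(k,u)>1$ for all pairs when $\epsilon$ is small. $\square$

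### E. Proof of Theorem 4.5

Use the paired design, which is available by (7). As before, $k\le C8^s$ in epoch $s$, so the stepsizes are $O(k^{-1/3})$.

The epoch indices are now perfect squares, so $s-s^-\to\infty$ and $s/s^-\to1$. Since $B_s\le C2^s/s^4$,
$$\frac{B_{s^-}}{H_s}\le C\,2^{-(s-s^-)}\to0,\qquad se_s\le\frac Cs\to0.$$
Thus $\theta_s\to0$. Part (i) follows from (15), and part (ii) from Lemma 2.2.

For weight-balanced digraphs, $\phi_l(k)=1/n$, and the gain in (7) equals $n$. Take $\kappa=1$ and $T=2$, and let the maximizing agent lead in each module, with $o=n-1$. All pulse times and stepsizes then depend only on $n$. $\square$

## VI. Examples

We give three examples that can be checked by hand.

**Example 6.1** *(A sharp threshold).* Let $n_1=n_2=2$, $C_1=C_2=I$, and
$$A_1=A_2=\begin{pmatrix}\tau&1-\tau\\1-\tau&\tau\end{pmatrix},\qquad0<\tau<1.$$
The costs $f_i$ and $g_j$ need not coincide. For $t=k-u-1$, the gains are $1+(2\tau-1)^t$ between counterparts and $1-(2\tau-1)^t$ for the other pairs. By Theorem 4.3, positive stepsizes of order $O(1/\log k)$ can solve every game satisfying A1 if and only if $\tau<\frac12$.

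**Example 6.2** *(Directed rings and complete graphs).* Let $\mathcal V_2$ be a directed ring with $n_2\ge3$ and self-weight $\tau\in(0,1)$. Let each minimizing agent observe one fixed opponent, and let the rest of the network be fixed and satisfy A2 and A3.

The eigenvalues of $A_2$ are $\tau+(1-\tau)e^{2\pi\mathrm im/n_2}$. Apart from $1$, the largest in modulus are a conjugate pair $Re^{\pm\mathrm i\vartheta}$ with $0<\vartheta<\pi$. Fourier expansion gives
$$W_{ij}(u+1+t,u)-1=2R^t\cos(t\vartheta+\vartheta_{ij})+o(R^t).$$
The cosine is at least $\cos(\vartheta/2)>0$ for infinitely many $t$, so every pair satisfies (6). By contrast, if all agents average all teammates and all opponents uniformly, every gain equals one. The directed ring thus satisfies the conditions of Theorem 4.3, while this complete network does not.

**Example 6.3** *(The mechanism).* Take identical weight-balanced subnetworks with $n=2$. Apart from background steps, a module uses $\beta=\gamma/3$, then $\alpha=\gamma$ in the next round, and $\beta=2\gamma/3$ after a rest. The nodes take turns in the order $1,2,2,1$.

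Let $f_1=f_2=xy/2$ and $h=\gamma/4$. If the rests achieve exact consensus and background steps are omitted, one module gives
$$x^+=x-h\Big(y+\frac{2h}3x\Big),\qquad y^+=y+\frac h3x+\frac{2h}3x^+.$$
For small $h$, this map has complex eigenvalues and determinant $1-h^2/3$, so its orbits spiral inward. The minimizing agent sees the displacement $2hx/3$, although only $hx/3$ survives consensus. If it saw $hx/3$, the determinant would be exactly one.

## VII. Conclusions

Positive heterogeneous stepsizes were shown to remove the cycling of distributed descent-ascent in smooth unconstrained convex-concave games. For periodic networks and stepsizes of order $O(1/\log k)$, this is possible for all such games exactly when every pair of opponents overshoots. For identical subnetworks, two nodes suffice to drive the gradient to zero under arbitrary UJSC switching. Our results leave open larger stepsizes, games whose equilibria all lie on the boundary of the constraint set, and aperiodic networks whose overshoot is neither uniform nor summable.
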